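\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1.25in]{geometry}
\usepackage[round,authoryear,comma]{natbib}
\usepackage{times}

\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\sig}{\operatorname{sig}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\CVP}{\mathrm{GapCVP}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{The Linear Barrier for Comparing Hierarchical Clusterings:\\
An Equivalence with the Closest Vector Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Hierarchical clusterings of two different data sets can be compared by matching
their points so as to distort merge heights as little as possible. The optimal
distortion is twice the Gromov--Hausdorff distance between the dendrograms. For
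dendrograms with $N$ points, it is known to be NP-hard to approximate within a
factor below $3$, while the best known polynomial-time guarantee is $O(N)$.

In this paper we determine what it takes to improve the exponent of this
guarantee. We prove that the distance has a polynomial-time
$O(N^{1-\eps})$-approximation for some $\eps>0$ \emph{if and only if} the distance
from a point to a lattice can be approximated in polynomial time within some
polynomial factor. Under the usual worst-case assumption of lattice cryptography,
the linear exponent is therefore optimal. Conversely, lattice problems are the
only obstacle to improving it.

Most of the work is in the converse, which holds for dendrograms of arbitrary
depth and degree. It reduces $O(N/k)$-approximation to closest vector problems of
rank $O(k^7)$. Along the way we obtain an unconditional polynomial-time
$O(N\log\log N/\log N)$-approximation.
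\end{abstract}

\section{Introduction}

A hierarchical clustering algorithm turns a data set into a \emph{dendrogram},
which records the height at which each pair of points is merged. To ask whether
such an algorithm is stable, or whether two samples have the same cluster
structure, one needs a distance between dendrograms built on different points.
\citet{carlsson} used the Gromov--Hausdorff distance for this purpose in their
analysis of single linkage. Up to a factor of two, it is the \emph{merge
distortion} of \citet{eldridge}, minimized over all correspondences between the
two data sets. Whether this distance is zero can be decided by tree isomorphism.
How well it can be approximated has remained open, with a gap between the
constant $3$ and a factor linear in the number $N$ of points.

In this paper we show that improving the linear factor by any power of $N$ is
equivalent to approximating the closest vector problem within a polynomial
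factor (Theorem~\ref{thm:main}). Such an algorithm for closest vectors would also
approximate the length of shortest vectors within a polynomial factor
\citep{gmss}, and the presumed hardness of that task underlies lattice
cryptography \citep{regev}.

The link between the two problems comes from long chains of nearly identical
clusters. Shifting a chain by $z$ places distorts merge heights by about $|z|$,
so the chain acts as an integer variable whose magnitude is being minimized.
This makes it easy to encode a lattice problem in a pair of dendrograms. The
other direction is harder, because a general correspondence also chooses
permutations of subtrees at every depth. These choices are not linear, and making
them one level at a time would multiply the approximation errors of all levels.
We give two arguments which prevent this. The first shows that errors add,
instead of multiplying, along a chain of coarse matchings
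(Lemma~\ref{lem:walk}). The second removes the permutations by summing the
equations of interchangeable subtrees (Lemma~\ref{lem:unfold}).

\paragraph{Previous work.}
\citet{agarwal} proved that the Gromov--Hausdorff distance between metric trees
is NP-hard to approximate within a factor below $3$. The reduction of
\citet{schmiedl} gives the same bound for dendrograms, as noted by
\citet{memoli}. \citet{agarwal} also gave an $O(\min\{N,\sqrt{rN}\})$-approximation
for metric trees and for the interleaving distance between merge trees, where $r$
is the ratio of the longest edge to the shortest. On dendrograms the interleaving
and Gromov--Hausdorff distances agree within a factor of two
\citep[see][]{memoli}, so this yields the $O(N)$ guarantee quoted above.
Fixed-parameter algorithms were given by \citet{touli} and \citet{memoli}.
Recently, \citet{breitung} listed stronger inapproximability for distances of
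this kind as an open problem.

Some of our ingredients have precedents. Cutting trees at heights where nothing
merges, and matching what remains by isomorphism, is in the spirit of the
algorithm of \citet{agarwal}. The principle that bijections of bounded
displacement are governed by bounded integer flows is familiar in coarse geometry
\citep{whyte}. Our final algorithm has the bottom-up form of the tree isomorphism
test in \citet{ahu}, with a lattice problem in place of a test for equality.

\section{Preliminaries and definitions}

We describe a dendrogram by its merge heights.

\begin{definition}[Dendrogram]
A \emph{dendrogram} is a finite set $X$ with a symmetric function
$u:X\times X\to\mathbb Q_{\ge0}$ such that $u(a,a)=0$ and
$u(a,a'')\le\max\{u(a,a'),u(a',a'')\}$. For $t\ge0$, a \emph{$t$-cluster} is a
class of the equivalence relation $u(a,a')\le t$.
\end{definition}

\begin{definition}[Distance]
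A \emph{correspondence} between dendrograms $(X,u)$ and $(Y,u')$ is a set
$R\subseteq X\times Y$ which projects onto both $X$ and $Y$. Its
\emph{distortion} is the maximum of $|u(a,a')-u'(b,b')|$ over
$(a,b),(a',b')\in R$. We write $D(X,Y)$ for the least distortion of a
correspondence, and $N=|X|+|Y|$.
\end{definition}

Composing correspondences shows that $D$ obeys the triangle inequality. An
\emph{$\alpha$-approximation} outputs a number between $D$ and $\alpha D$.

Whenever a correspondence $R$ is fixed, we identify subsets of $X$ and of $Y$
with their preimages in $R$. Clusters of the two dendrograms are then subsets of
one set. The following lemma is a finite form of the observation of
\citet{eldridge} that small merge distortion forces clusters to be both connected
and separated at nearly the correct heights.

\begin{lemma}\label{lem:transfer}
Fix a correspondence of distortion at most $\delta$. A set which is both a
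$(t-\delta)$-cluster and a $(t+\delta)$-cluster of one dendrogram is a $t$-cluster
of the other.
\end{lemma}
\begin{proof}
Two points of the set have $u\le t-\delta$, and hence $u'\le t$. A point inside
and a point outside have $u>t+\delta$, and hence $u'>t$.
\end{proof}

We will often inspect a dendrogram at only a few heights.

\begin{definition}[Type and signature]
Let $T$ be a finite set of heights with maximum $t$. The \emph{$T$-type} of a
$t$-cluster is the isomorphism class of the rooted tree formed by its subclusters
at the heights in $T$, with one layer for each height. The \emph{signature}
$\sig_T(S)$ of a dendrogram $S$ is the integer vector which counts its
$t$-clusters of each $T$-type. We set $\sig_\emptyset=0$.
\end{definition}

Types can be compared in polynomial time \citep{ahu}. Signatures are additive
over disjoint unions of $t$-clusters. Two nonempty dendrograms have the same
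$T$-signature exactly when some correspondence makes their clusters coincide at
every height in $T$.

\begin{definition}[Closest vector problem]
An instance of $\CVP_\gamma$ consists of a rational basis of a lattice
$\mathcal L$ of rank $n$, a rational point $y$, and a rational $\rho>0$. An
algorithm must accept if the Euclidean distance $\dist(y,\mathcal L)$ is at most
$\rho$, and reject if it exceeds $\gamma(n)\rho$.
\end{definition}

We can now state our main result.

\begin{theorem}\label{thm:main}
The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item For some $\eps>0$, $D$ has a polynomial-time
$O(N^{1-\eps})$-approximation.
\item For some $c>0$, $\CVP_{n^c}$ has a polynomial-time algorithm.
\end{enumerate}
Given $c$ as in (b), one may take $\eps=1/(28c+100)$ in (a).
\end{theorem}

Both reductions are deterministic, so the equivalence also holds for randomized
and for quantum algorithms. By the factor-two comparison recalled above, the
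implication from (a) to (b) extends to the interleaving distance between merge
trees. We do not claim the converse for merge trees whose leaves lie at
different heights.

\section{From lattices to dendrograms}

We first put the lattice problem in a form with small coefficients. The proof
uses standard tools and is given in Appendix~\ref{apx}.

\begin{lemma}\label{lem:normal}
There are an absolute constant $c_0$ and a polynomial-time procedure with the
following property. Given $(\mathcal L,y,\rho)$ of rank $n\ge2$ and an integer
$1\le K\le2^n$, it either correctly reports that $\dist(y,\mathcal L)>\rho$, or
outputs a system $Az=b$ with at most $n^{c_0}$ rows and columns and entries in
$\{-2,\dots,2\}$ such that:
\begin{enumerate}[label=(\roman*)]
\item if $\dist(y,\mathcal L)\le\rho$, there is a solution with entries in
$\{-1,0,1\}$;
\item if there is an integer solution with $\|z\|_\infty\le K$, then
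$\dist(y,\mathcal L)\le14Kn\rho$.
\end{enumerate}
\end{lemma}

Next we represent each variable by a chain of clusters. It is essential that the
size of the construction is only linear in the gap $g$.

\begin{lemma}\label{lem:gadget}
Given a $d\times q$ system $Az=b$ with entries in $\{-2,\dots,2\}$ and an integer
$g\ge1$, one can construct, in time polynomial in $d,q,g$, dendrograms $X,Y$ with
$O(g(d+q)^3)$ points such that:
\begin{enumerate}[label=(\roman*)]
\item if there is a solution in $\{-1,0,1\}^q$, then $D(X,Y)\le1$;
\item if $D(X,Y)\le g$, there is an integer solution with
$\|z\|_\infty\le2g+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Append the negative of the sum of the equations, so that $b$ and every column
$A_j$ have coordinate sum zero. Write $b=b^+-b^-$ and $A_j=\beta_j-\alpha_j$ with
nonnegative vectors in $\Z^{d+1}$. By increasing their first coordinates equally,
arrange that $\alpha_j$ and $\beta_j$ both have coordinate sum $2d+j$.

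Put $w=2g+1$ and $H=(d+3)w$. An \emph{atom} is a pair of points, and its
\emph{size} is their merge height, which will lie in $[w,(d+1)w]$. A nonnegative
vector $\alpha$ stands for the collection with $\alpha(i)$ atoms of size $iw$ for
each $i$. A \emph{block} is a collection of atoms which all merge at one height
in $[H-w,H]$.

For each $j$, form a chain of blocks as follows. Start with the atoms $\alpha_j$
at height $H$, and lower the height to $H-w$ in unit steps. Then change every
size by at most one per step until the atoms are $\beta_j$, which takes at most
$dw$ steps. Finally raise the height to $H$ in unit steps. Both $X$ and $Y$
contain a copy of every block of every chain. In addition, $X$ contains the atoms
$b^-$ and $Y$ contains the atoms $b^+$. All remaining merge heights are $H$.

\emph{Part (i).} Match the $i$th block of chain $j$ in $X$ with the $(i+z_j)$th
block of that chain in $Y$, whenever the latter exists. This changes sizes and
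heights by at most one. The unmatched blocks have height $H$, so each unmatched
atom merges with all other atoms at $H$. The unmatched atoms of $X$ minus those
of $Y$ are counted by $\sum_jz_j(\beta_j-\alpha_j)-b=0$, so they can be matched
exactly.

\emph{Part (ii).} The ranges $\{0\}$, $[w,(d+1)w]$ and $[H-w,H]$ are more than
$g$ apart. A correspondence of distortion at most $g$ is therefore a bijection
taking atoms to atoms. A block of height $H-w$ is mapped into a block of height
less than $H-g$, which in turn is mapped back into a single block. Hence the first
block is mapped onto the second. Call two blocks \emph{paired} if one is mapped
onto the other. Paired blocks have equally many atoms, so they belong to chains
with the same index. Unpaired blocks are among the first $w$ or the last $w$ of
their chain.

Let $z_j$ be the number of unpaired blocks among the last $w$ of chain $j$ in $X$,
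minus the same number in $Y$. Then $|z_j|\le w$, and the corresponding difference
for the first $w$ blocks is $-z_j$. The atoms outside paired blocks are matched
with each other. Their sizes are multiples of $w$ and so are preserved. Counting
them gives $\sum_jz_j(\beta_j-\alpha_j)=b$.
\end{proof}

\begin{proof}[Proof that (a) implies (b)]
Rank one is trivial, so let $n\ge2$. Put $g=n^{c'}$ and $K=2g+1$, for an integer
constant $c'$. If $K>2^n$, the algorithm of \citet{babai} already approximates
the distance within $K$. Otherwise apply Lemmas~\ref{lem:normal}
and~\ref{lem:gadget}. The resulting dendrograms have $N\le gn^{c_1}$ for an
absolute constant $c_1$. If $c'$ is large enough, the ratio $O(N^{1-\eps})$ is at
most $g$. Accept when the estimate of $D$ is at most $g$. This happens if
$\dist(y,\mathcal L)\le\rho$, and it implies that
$\dist(y,\mathcal L)\le14Kn\rho\le n^{c'+7}\rho$.
\end{proof}

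\section{Decomposing a pair of dendrograms}\label{sec:decomp}

We now turn to the converse. Let $1\le k\le N/2$ be an integer and
$C=\lceil N/k\rceil$. It is enough to solve the following \emph{gap problem}:
given dendrograms with integer heights of size $O(CN)$, accept if $D\le1$ and
reject if $D>6C$.

Indeed, $D=0$ is tested by isomorphism. Otherwise $D$ is one of polynomially many
positive differences $\delta$ of heights. For each of them, replace every height
$u$ by $\lceil u/\delta\rceil$. In the sorted list of the heights of both
dendrograms, shorten every gap longer than $6C+1$ to $6C+1$. This does not affect
distortions of at most $6C$. The resulting instance is accepted if $\delta=D$, and
acceptance implies $D\le(6C+1)\delta$. The least accepted $\delta$ thus gives a
$(6C+1)$-approximation.

From now on heights are integers. The number of \emph{merges} at height $t$ is
the number of $(t-1)$-clusters minus the number of $t$-clusters. All counts refer
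to $X$ and $Y$ together, so there are fewer than $N$ merges in total. Whenever we
assume $D\le1$, we fix a correspondence of distortion at most one. None of our
constructions depends on it.

\paragraph{First cuts.}
We inspect the dendrograms at the heights $t_i=\theta+iC$, $i\ge0$. A
\emph{junction} of level $i$ is a $(t_i+1)$-cluster which is not a
$(t_i-1)$-cluster. The $(t_i-1)$-clusters inside it are its \emph{arms}.

\begin{lemma}\label{lem:cuts}
For some $\theta\in\{1,\dots,C\}$, there are at most $4k$ merges at the heights
$t_i$ and $t_i+1$ in total, there are at most $8k$ arms in total, and no junction
has two arms with at least $4k$ points each.
\end{lemma}
\begin{proof}
Each height has the form $t_i$ or $t_i+1$ for at most two values of $\theta$. The
average number of merges at such heights is thus at most $2k$, and it exceeds $4k$
for fewer than $C/2$ values. The clusters with at least $4k$ points form a forest
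with at most $N/(4k)$ leaves. Two such clusters therefore merge at no more than
$N/(4k)$ heights, which excludes at most $C/2$ further values. Finally, a junction
with $a\ge2$ arms accounts for $a-1\ge a/2$ merges.
\end{proof}

Fix such a $\theta$, and let $L\ge3$ be least such that $t_{L-1}$ exceeds all
heights. A cluster of \emph{level} $i\le L$ is a $t_i$-cluster, tagged with $i$.
Its \emph{parent} is the cluster of level $i+1$ containing it, and its \emph{type}
is its $\{t_0,\dots,t_i\}$-type. Exhaustive search over the junctions already
improves on the linear factor.

\begin{theorem}
$D$ has an $O(N/k)$-approximation running in time $(8k)^{8k}$ times a polynomial
in the input length. In particular, it has a polynomial-time
$O(N\log\log N/\log N)$-approximation.
\end{theorem}
\begin{proof}
If $D\le1$, the partition of $Y$ at height $t_i$ lies between the partitions of
$X$ at heights $t_i-1$ and $t_i+1$. It is thus obtained by grouping the arms within
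each junction of $X$. Try all groupings, of which there are at most $(8k)^{8k}$,
and accept if one of them produces the type of $Y$ at level $L$. An isomorphism
of these types gives a correspondence of distortion at most $C+1$.
\end{proof}

Our aim is to replace this search by lattice problems. Assume henceforth that
$k\le N^{1/100}$ and that $N$ exceeds a sufficiently large constant; smaller
instances are solved exactly. Set
\[
\Delta=36k^2,\qquad s=\Big\lfloor\frac{C}{50\Delta}\Big\rfloor=\Theta(N/k^3),
\qquad r=5s,\qquad m=\lceil N/s\rceil+2=O(k^3).
\]

\paragraph{Heavy clusters and pieces.}
We divide clusters into three ranges of size, each of which will be handled by a
different argument. The \emph{weight} of a cluster is the number of level-$0$
clusters in it. A cluster of level $i$ is \emph{stable} if, for each $j\le i$,
none of its level-$j$ subclusters lies in a junction of level $j$. An unstable
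cluster contains an arm, so each level has at most $8k$ of them. For each $i$ we
may therefore choose thresholds $s_i\in[s,2s]$ and $\mu_i\in[\sqrt N,2\sqrt N]$
which differ by more than $\Delta$ from the weight of every unstable cluster of
level $i$.

\begin{definition}[Pieces]
A cluster of level $i$ is \emph{heavy} if $i\ge L-1$, or if it contains a cluster
of some level $j\le i$ with weight at least $s_j$. A \emph{piece} is a non-heavy
cluster with a heavy parent. A piece of level $i$ is \emph{medium} if its weight
is at least $\mu_i$, and \emph{tiny} otherwise.
\end{definition}

The heavy clusters of each dendrogram form its \emph{heavy tree}. The two heavy
trees have at most $m$ leaves in total, and hence at most $m$ nodes on each level.
The pieces partition the points. Each has weight below $2s$, and at most $\sqrt N$
of them are medium.

A point is \emph{loose} if it lies in an arm with fewer than $4k$ points. There
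are at most $32k^2$ loose points. A piece is \emph{active} if it is unstable or
contains a loose point. An active piece without loose points contains the large
arm of a junction, so there are at most $32k^2+4k\le\Delta$ active pieces.

Call the types of active tiny pieces \emph{active types}. For each heavy cluster
and each active type, count the children of that type. At most $\Delta m$ of these
counts are nonzero, so we may choose $\Lambda\in[N^{1/4},2N^{1/4}]$ which differs
from all of them by more than $\Delta$. An active type is \emph{abundant} in a
heavy cluster if its count there exceeds $\Lambda$. A tiny piece is \emph{scarce}
if its type is active but is not abundant in its parent.

\begin{lemma}\label{lem:partner}
Suppose $D\le1$. There is a bijection $x\leftrightarrow x^*$ from the heavy
clusters and medium pieces of $X$ to those of $Y$ which preserves levels, parents
and heaviness. It has the following properties, in both directions.
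\begin{enumerate}[label=(\roman*)]
\item $x\cap x^*\ne\emptyset$. If $x$ is medium of level $i$, then
$x^*\setminus x$ is covered by level-$i$ pieces of the dendrogram of $x$ which
consist of loose points. If moreover $x$ is inactive, then $x^*=x$ as sets.
\item Call a piece with parent $v$ \emph{rigid} if it is also a piece of the other
dendrogram, with the same type and with parent $v^*$. Every inactive piece is
rigid.
\item The same types are abundant in $v$ and in $v^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $x$ have level $i$ and weight above $\Delta$, and let $x^+$ be the
$(t_i+1)$-cluster containing it. Then $x$ has a point which is not loose. By
Lemma~\ref{lem:cuts}, all such points of $x^+$ lie in one $(t_i-1)$-cluster
$x^-\subseteq x$. Since the distortion is at most one, the other dendrogram has a
unique level-$i$ cluster $x^*$ with
\[
x^-\subseteq x^*\subseteq x^+.
\]
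The numbers of level-$0$ clusters of $X$ and of $Y$ which meet a given set differ
by at most $4k$, since both partitions lie between those of $X$ at $t_0-1$ and
$t_0+1$. As $x^+\setminus x^-$ is loose, the weights of $x$ and $x^*$ differ by at
most $32k^2+4k\le\Delta$.

If $x$ has weight above $3\Delta$, then $x^{**}$ lies in $x^+$ and has a point
which is not loose, so $x^{**}=x$. If $v$ is the parent of $x$, then
$x^*\subseteq x^+\subseteq v^-\subseteq v^*$, so parents are preserved. On levels
$L-1$ and $L$ we pair $X$ with $Y$ regardless of weight, and put $v^-=v$.

By Lemma~\ref{lem:transfer}, a stable cluster is also a cluster of the other
dendrogram, with the same subclusters on all levels. Thus for stable $x$ we have
$x^*=x$, with equal weights. For unstable $x$, the weights of $x$ and $x^*$ lie on
the same side of both thresholds by their choice. It follows that heavy clusters
and medium pieces are preserved.

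For (i), note that $x^+\setminus x$ is a union of siblings of $x$ made of loose
points, and these are tiny pieces. For (ii), an inactive piece is stable, so it
is a non-heavy cluster of the same type on the other side. Having no loose
points, it lies in $v^-\subseteq v^*$. By (ii), the counts of a tiny type in $v$
and $v^*$ differ by at most $\Delta$, which gives (iii).
\end{proof}

\paragraph{Second cuts.}
The scarce and active tiny pieces have small total weight. We can therefore
inspect them at new heights which avoid their merges altogether. Call a piece
\emph{marked} if it is medium, scarce or active. For a piece $p$, let $\delta(p)$
be the least height at which it merges with a heavy sibling, or $\infty$ if it has
none. Choose an integer $0<\varphi<C$ so that each height
$t'_j=t_{j-1}+\varphi$, $j\ge1$, differs
\begin{enumerate}[label=(C\arabic*)]
\item by more than $r$ from every $t_i$, and from every merge height inside a
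piece consisting of loose points;
\item by more than $1$ from every merge height inside a marked tiny piece, and
from $\delta(p)$ for every marked piece $p$.
\end{enumerate}
This is possible. The first condition excludes at most $(2r+1)\Delta\le11C/50$
residues modulo $C$. Given that condition, only heights above $t_0$ matter in the
second, and a piece has fewer such heights than its weight. So the second
excludes $O(\Delta m\Lambda\sqrt N)=O(k^5N^{3/4})=o(C)$ residues. We write
\[
\sigma_j=\sig_{\{t'_1,\dots,t'_j\}},\qquad\sigma_0=0.
\]

Let $p$ be a piece of level $i$. The \emph{home} of $p$, and of its points, is
the parent of $p$ if $\delta(p)\le t'_{i+1}$, and the grandparent of $p$
otherwise. A home has a heavy child, so its level is at least $2$.

\begin{lemma}\label{lem:home}
Suppose $D\le1$. If a point lies in a marked piece with home $v$, then its home in
the other dendrogram is $v^*$.
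\end{lemma}
\begin{proof}
Choose a point $z_c\in c\cap c^*$ for each pair of heavy clusters $c,c^*$. For a
point $a$, let $\delta_j$ be the minimum of $u(a,z_c)$ over heavy $c$ of level
$j-1$. Suppose that $a$ lies in a piece $p$ of level $i$. Then $\delta_j>t_j$ for
$j\le i$, the value $\delta_{i+1}$ equals $\delta(p)$ or exceeds $t_{i+1}$, and
$\delta_{i+2}\le t_{i+1}$. Thus the level of the home of $a$ is the least $j$ with
$\delta_j\le t'_j$, and the home is the parent of any $c$ of level $j-1$ with
$u(a,z_c)\le t'_j$. If $p$ is marked, (C1) and (C2) give $|\delta_j-t'_j|>1$ for
all $j\le i+2$. In the other dendrogram the merge heights change by at most one,
so we obtain the same $j$, witnessed by $c^*$ for a minimizing $c$.
\end{proof}

\section{Matching medium pieces}

The medium pieces may together have merges at every height, so no single choice
of cuts suits them all. We choose cuts separately for each pair of them, and then
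show that the resulting matchings can be composed many times.

Fix a level $i\ge1$. The \emph{sum} $S+S'$ of dendrograms with heights at most
$t_i$ is their disjoint union, with points of different summands merging at
$t_i$. Let $W$ be the sum of all level-$i$ pieces of $X$ and $Y$ which consist of
loose points. Call a dendrogram \emph{quiet} at $t$ if it has no merge at $t$ or
$t+1$.

Let $x,y$ be medium pieces of level $i$, from either dendrogram, whose homes have
the same level. Put
\[
T=T(x,y)=\{t:\ t_0<t<t_i,\ \text{and $x+W$ or $y+W$ is quiet at $t$}\}.
\]
Since $x+W$ has fewer than $2s+\Delta$ merges above $t_0$, the set $T$ meets
$[t'_j,t'_j+r]$ for each $1\le j\le i$. The \emph{fragments} for this pair are the
$(\max T)$-clusters of $W$.

\begin{definition}[Link]
A \emph{link} from $x$ to $y$ is a pair $(P,Q)$ of sums of fragments, with at most
$\Delta$ summands in total, such that $\sig_T(x+P)=\sig_T(y+Q)$. It is
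\emph{trivial} if $P$ and $Q$ are empty. Its reverse is the link $(Q,P)$ from $y$
to $x$.
\end{definition}

If a link exists, one can be read off from the positive and negative parts of
$\sig_T(y)-\sig_T(x)$. We \emph{retain} all trivial links. For each pair of active
pieces which has a link but no trivial one, we retain one link. On the medium
pieces, the connected components under trivial links are called \emph{classes},
and those under all retained links are called \emph{families}.

\begin{lemma}\label{lem:truelink}
Suppose $D\le1$. Let $x$ be a medium piece of $X$ of level $i$, and let $y=x^*$.
Up to reversal, there is a retained link $(P,Q)$ from $x$ to $y$, and for
$j\le i$,
\[
\sigma_j(P)-\sigma_j(Q)=\sigma_j(y\setminus x)-\sigma_j(x\setminus y).
\]
Here $y\setminus x$ is regarded as a subset of $X$, and $x\setminus y$ as a subset
of $Y$.
\end{lemma}
\begin{proof}
The homes have the same level by Lemma~\ref{lem:home}. If $W$ is nonempty, then
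$\max T\le t_i-2$ and $W$ is quiet at $\max T$. By Lemma~\ref{lem:transfer}, every
fragment is then a $(\max T)$-cluster of both dendrograms. By
Lemma~\ref{lem:partner}(i), $y\setminus x$ is therefore a union of fragments from
$X$, and $x\setminus y$ is a union of fragments from $Y$. Let $P^*$ and $Q^*$ be
the respective sums. They have at most $32k^2$ summands in total.

Take $t\in T$, and say that $x+W$ is quiet at $t$; the other case is symmetric.
The $t$-clusters of $x+P^*$ partition $x\cup y$, and by Lemma~\ref{lem:transfer}
each is a $t$-cluster of $Y$. They thus coincide with the $t$-clusters of $y+Q^*$,
and $(P^*,Q^*)$ is a link. It is trivial unless both pieces are active, so some
link $(P,Q)$ is retained.

Choose one element of $T\cap[t'_l,t'_l+r]$ for each $1\le l\le j$, and call the
resulting set $T'$. By (C1), $\sig_{T'}$ and $\sigma_j$ agree on sums of fragments.
Hence every link from $x$ to $y$ satisfies
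$\sigma_j(P)-\sigma_j(Q)=\sig_{T'}(y)-\sig_{T'}(x)$. Apply this to $(P,Q)$ and to
$(P^*,Q^*)$, and use $t'_j\le\max T$.
\end{proof}

A single link may distort heights by an amount of order $s$, so the triangle
inequality bounds the distortion of $\ell$ links only by $O(\ell s)$. The next
lemma pays the cost $s$ once for the entire walk.

\begin{lemma}\label{lem:walk}
Let $x=x_0,\dots,x_\ell=y$ be medium pieces of level $i$, with links $(P_h,Q_h)$
from $x_{h-1}$ to $x_h$ and $\ell\le s/(4\Delta^2)$. Let $1\le j\le i$. There are
unions of $t'_j$-clusters $E\subseteq x$ and $E'\subseteq y$ such that
\[
\sigma_j(E)-\sigma_j(E')=\sum_{h}\big(\sigma_j(Q_h)-\sigma_j(P_h)\big),
\]
and $x\setminus E$ and $y\setminus E'$ are either both empty or have a
correspondence of distortion at most $2C$.
\end{lemma}
\begin{proof}
\emph{Part I: composing the links.} Let
\[
Z_h=x_h+Q_1+\dots+Q_h+P_{h+1}+\dots+P_\ell .
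\]
There is a correspondence between $Z_{h-1}$ and $Z_h$ under which their clusters
coincide at all heights in $T(x_{h-1},x_h)$. They also coincide at heights of at
least $t_i$, where there is one cluster. We claim that the composition of these
correspondences changes $\max\{u,t_0\}$ by at most $r$.

Take two points which merge in $Z_0$ at or below a height $\tau_0\ge t_0$. Let
$\tau_h$ be the least integer above $\tau_{h-1}$ at which $x_{h-1}+W$ is quiet.
By induction, corresponding points of $Z_h$ merge at or below $\tau_h$. Let
$\nu_h(\tau)$ be the number of $\tau$-clusters of $Z_h+W$, so that
$\nu_{h-1}(\tau_h)=\nu_h(\tau_h)$. For each integer $t$ strictly between
$\tau_{h-1}$ and $\tau_h$, the dendrogram $Z_{h-1}+W$ has a merge at $t$ or $t+1$.
Therefore
\[
\tau_h-\tau_{h-1}\le1+2\big(\nu_{h-1}(\tau_{h-1})-\nu_h(\tau_h)\big).
\]
This telescopes. Each $P_h$ has at most $\Delta^2$ points, so
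\[
\tau_\ell-\tau_0\le\ell+2\nu_0(t_0)\le\ell+2(2s+\ell\Delta^2+\Delta)\le r .
\]
The same argument applies to the reversed walk, and the claim follows.

\emph{Part II: removing the fragments.} Put $P=\sum_hP_h$ and $Q=\sum_hQ_h$, so
that $Z_0=x+P$ and $Z_\ell=y+Q$. By (C1), for $l\le j$ every $t'_l$-cluster of
$P$ is a cluster of $Z_0$ at both heights $t'_l\pm r$, and these heights exceed
$t_0$. Lemma~\ref{lem:transfer}, applied to $\max\{u,t_0\}-t_0$, shows that it is
a $t'_l$-cluster of $Z_\ell$. The same holds for $Q$. Hence $P\cup Q$, viewed
inside the correspondence, is a union of $t'_j$-clusters on both sides and has the
same $\sigma_j$ on both sides. In $Z_0$ it has the form $P\sqcup E$, and in
$Z_\ell$ the form $Q\sqcup E'$. This gives the identity. The rest of the
correspondence matches $x\setminus E$ with $y\setminus E'$, with distortion at most
$r+t_0\le2C$.
\end{proof}

\section{From dendrograms to lattices}

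We now express the comparison of $X$ and $Y$ by linear equations. We first treat
a fixed isomorphism of the heavy trees, and afterwards remove the need to know it.

\paragraph{Contents and moves.}
A heavy cluster $v$ of level $j$ carries an integer vector $a(v)$, its
\emph{content}. It has three separate groups of coordinates: types of tiny
pieces, classes of medium pieces, and, if $j\ge2$, the coordinates of
$\sigma_{j-2}$. To \emph{deposit} a dendrogram $S$ at $v$ is to add
$\sigma_{j-2}(S)$ to the content. Each piece contributes once. A medium piece adds
one to the coordinate of its class at its parent. A scarce piece is deposited at
its home. Any other piece adds one to the coordinate of its type at its parent.

The \emph{label} of $v$ consists of its set of abundant types and the set of
families of its medium children. It determines the \emph{moves} available at $v$:
\begin{enumerate}[label=(M\arabic*)]
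\item For each active tiny piece $p$, anywhere in $X$ or $Y$, whose type is
abundant in $v$: subtract one from that type at $v$, and deposit $p$.
\item For each retained nontrivial link $(P,Q)$ from $x$ to $y$ whose family
occurs in the label: subtract one from the class of $x$ and add one to the class
of $y$ at $v$, deposit $Q$, and deposit $P$ with a negative sign.
\end{enumerate}
The deposits are made at $v$ or at its parent, whichever has the level of the
home of $p$, respectively of $x$. There are at most $\Delta+\Delta^2$ different
moves, and each is available on only one level.

\begin{definition}[Balancing]
Let $\pi$ be a level- and label-preserving isomorphism between the heavy trees
rooted at $v$ and $v'$. A \emph{balancing} of $\pi$ assigns an integer coefficient
to each available move at each node of the first tree, so that performing the
moves with these coefficients turns $a(w)$ into $a(\pi w)$ at every node $w$.
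Deposits above $v$ are ignored.
\end{definition}

The equation at a node involves only moves at that node and its children. A
balancing therefore restricts to a balancing of every rooted subtree.

\begin{lemma}\label{lem:complete}
If $D\le1$, then $v\mapsto v^*$ preserves labels. It has a balancing with
coefficients in $\{-1,0,1\}$ in which each move is used at no more than one node.
\end{lemma}
\begin{proof}
Labels are preserved by Lemmas~\ref{lem:partner}(iii) and~\ref{lem:truelink}. A
tiny piece which is neither rigid nor scarce is active, and its type is abundant
in its parent. If that parent is $v$ in $X$, use its move (M1) at $v$ with
coefficient $1$. If the parent is $v^*$ in $Y$, use it at $v$ with coefficient
$-1$. For each medium child $x$ of $v$, use the link from $x$ to $x^*$ if it is
nontrivial, with the sign given by its orientation. The type and class
coordinates are now balanced.

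It remains to check the deposits at a node $v$ of level $j\ge3$. Write
$\sigma=\sigma_{j-2}$. Let $S\subseteq X$ be the union of the tiny pieces with home
$v$ which are scarce or not rigid, and define $S'\subseteq Y$ likewise for $v^*$.
Let $x$ range over the medium pieces with home $v$. By Lemma~\ref{lem:truelink},
we must show that
\begin{equation}\label{eq:deposit}
\sigma(S)-\sigma(S')=\sum_x\big(\sigma(x^*\setminus x)-\sigma(x\setminus x^*)\big).
\end{equation}
The rigid tiny pieces which are not scarce cover the same set on both sides. All
other pieces are marked. Hence Lemma~\ref{lem:home} gives
$S\cup\bigcup_xx=S'\cup\bigcup_xx^*$. The sets $x^*\setminus x$ and
$x\setminus x^*$ lie in tiny pieces of $X$ and of $Y$, respectively. Therefore
\[
S=(S\cap S')\sqcup\bigsqcup_x(x^*\setminus x),\qquad
S'=(S\cap S')\sqcup\bigsqcup_x(x\setminus x^*).
\]
By (C1), (C2) and Lemma~\ref{lem:transfer}, every $t'_{j-2}$-cluster of $S$ or $S'$
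is also one of the other dendrogram, with the same $\sigma$. All pieces involved
have level at least $j-2$, so such a cluster lies in one piece on each side, and
thus in one term of these decompositions. The clusters in $S\cap S'$ cancel,
which proves \eqref{eq:deposit}.
\end{proof}

In the other direction we can tolerate much larger coefficients. This slack is
what makes an approximate lattice algorithm sufficient.

\begin{lemma}\label{lem:sound}
If an isomorphism $\pi$ of the two full heavy trees has a balancing $z$ with
$\|z\|_1\le N^{1/4}$, then $D(X,Y)\le6C$.
\end{lemma}
\begin{proof}
\emph{Part I: tiny pieces.} Suppose that the move of $p$ has coefficient $e$ at
$v$. Choose $|e|$ children with the type of $p$, in $v$ if $e>0$ and in $\pi v$ if
$e<0$. Replace each by a copy of $p$, and declare its home to be its ancestor on
the level of the home of $p$. The type is abundant in both $v$ and $\pi v$, so no
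piece need be chosen twice. The replacements preserve types, and therefore move
each of $X$ and $Y$ by at most $C$. It suffices to match the modified dendrograms
with distortion at most $4C$. By the balance of the type coordinates, the tiny
children of $v$ and $\pi v$ which are neither scarce nor replaced can be paired by
type.

\emph{Part II: medium pieces.} For each $v$, form a directed multigraph on classes
with $|e|$ copies of each link of coefficient $e$, reversed if $e<0$. By the
balance of the class coordinates, its edges decompose into cycles and paths. The
paths, some of which may be empty, pair the medium children of $v$ with those of
$\pi v$. Insert trivial links to turn each path into a walk between the paired
pieces, and each cycle into a closed walk.

Each cycle lies in the family of some child of $v$. Add it to the walk of that
child, by going to the cycle along retained links and returning along the same
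links. The two traversals cancel in $\sum(\sigma_l(Q_h)-\sigma_l(P_h))$ for every
$l$. There are at most $\sqrt N$ medium pieces, so every walk has length
$O(N^{1/4}\sqrt N)$, which is less than $s/(4\Delta^2)=\Omega(N/k^7)$.

Now let $v$ have level $j\ge3$. For each paired $x,y$ with homes $v,\pi v$, apply
Lemma~\ref{lem:walk} with index $j-2$ to obtain $E\subseteq x$ and
$E'\subseteq y$. Let $F_v$ be the union of these sets $E$ and of the scarce and
replaced pieces with home $v$. Define $F'_v$ likewise in $\pi v$. The balance of
the deposits at $v$ says precisely that $\sigma_{j-2}(F_v)=\sigma_{j-2}(F'_v)$.

\emph{Part III: assembly.} We take the union of the following partial
correspondences, omitting empty ones. Each is assigned a heavy cluster $v$ as its
\emph{base}.
\begin{enumerate}[label=(\arabic*)]
\item For each pair of tiny children of $v$ and $\pi v$ from Part I, a
correspondence which preserves their type. Its distortion is at most $C$.
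\item For each pair $x,y$ with home $v$ of level at least $3$, the correspondence
between $x\setminus E$ and $y\setminus E'$. Its distortion is at most $2C$.
\item For each $v$ of level $j\ge3$, a correspondence between $F_v$ and $F'_v$
which preserves the clusters at $t'_1,\dots,t'_{j-2}$. Its distortion is at most
$3C$.
\item For each $v$ of level $2$, the full product $v\times\pi v$. Its distortion
is at most $3C$.
\end{enumerate}
These cover both dendrograms. The points of a partial correspondence with base $v$
lie in $v$ or $\pi v$, in pieces at most two levels below.

Take points $a,a'$ on the side of $X$ from two different partial correspondences,
and let $\lambda$ be the level of the lowest common ancestor of their bases. We
claim that
\[
t_\lambda-4C\le u(a,a')\le t_\lambda .
\]
The upper bound is clear. If $a,a'$ lie in different pieces, let $i$ be the first
level on which they share a cluster. Both pieces have level below $i$, so both
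bases have level at most $i+1$, and $\lambda\le i+1$. Hence
$u(a,a')>t_{i-1}\ge t_\lambda-2C$. If they lie in the same piece and one of the
partial correspondences is of kind (4), then $\lambda\le3$ and $t_\lambda\le4C$.
In the only remaining case, one point is in $E$ and the other in $x\setminus E$,
so $u(a,a')>t'_{\lambda-2}>t_\lambda-3C$.

The same bounds hold on the side of $Y$ with the same $\lambda$, because $\pi$ is
an isomorphism. The union therefore has distortion at most $4C$.
\end{proof}

\paragraph{Removing the isomorphism.}
There may be exponentially many candidates for $\pi$. We avoid searching among
them by coloring the heavy clusters of both dendrograms, one level at a time from
the bottom. Clusters of the same color will have the same level, the same label,
and the same multiset of colors on their heavy children.

Suppose that $v,v'$ agree in these three respects. The \emph{address} of a node
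$w$ in the heavy tree rooted at $v$ is the sequence of colors on the path from $v$
to $w$, excluding $v$. The addresses form a tree, which is the same for $v$ and
$v'$, and each address determines a level and a label. Let $\hat a_v$ assign to
each address the sum of the contents of the nodes with that address. The
\emph{folded system} for $(v,v')$ asks for integer coefficients of the moves at
the addresses which turn $\hat a_v$ into $\hat a_{v'}$. Deposits above the empty
address are ignored. This is a linear system
\[
Mz=\hat a_{v'}-\hat a_v
\]
whose matrix depends only on the labeled tree of addresses. It has at most
$q=(\Delta+\Delta^2)m=O(k^7)$ unknowns.

In polynomial time we can decide whether the system has an integer solution, and
if so compute one solution $z_0$ and a basis of the integer kernel of $M$
\citep{kannan}. The least Euclidean norm of a solution is the distance from $z_0$
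to this kernel, a lattice of rank at most $q$. Run the algorithm for $\CVP_{n^c}$
with radius $q$, or compare $\|z_0\|_2$ with $q$ if the rank is zero. Join $v$ and
$v'$ by an edge if the test accepts. There is an edge whenever the system has a
solution with entries in $\{-1,0,1\}$, and an edge guarantees a solution with
$\|z\|_1\le q^{c+2}$.

The colors on this level are the connected components of the resulting graph.
Solutions add along paths, so any two clusters of the same color have a folded
solution with
\[
\|z\|_1\le K:=mq^{c+2}.
\]
This bound is the same on every level. The next lemma recovers a balancing from
it at only an additive cost.

\begin{lemma}\label{lem:unfold}
Let $v,v'$ have the same color, let $z$ solve their folded system, and let $f(v)$
be the number of leaves of the heavy tree rooted at $v$. There is a
color-preserving isomorphism of their heavy trees with a balancing $\tilde z$
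whose sums over addresses equal $z$, and
\[
\|\tilde z\|_1\le\|z\|_1+2K(f(v)-1).
\]
\end{lemma}
\begin{proof}
We use induction on the level. At $v$, keep the coefficients of the empty
address. If $v$ has no heavy children, we are done. Otherwise, for each color,
pair the children $c_1,\dots,c_h$ of $v$ of that color with the children
$c'_1,\dots,c'_h$ of $v'$ in any way. These pairs have folded systems with a common
matrix $M'$. The part $\zeta$ of $z$ on addresses beginning with this color
satisfies
\[
M'\zeta=\sum_{l=1}^h(\hat a_{c'_l}-\hat a_{c_l}).
\]
For $l\ge2$, choose a folded solution $z_l$ for $(c_l,c'_l)$ with
$\|z_l\|_1\le K$. Then $z_1=\zeta-\sum_{l\ge2}z_l$ is a folded solution for
$(c_1,c'_1)$, and $\sum_l\|z_l\|_1\le\|\zeta\|_1+2K(h-1)$.

Apply the induction hypothesis to each pair. The sums over addresses equal $z$.
In particular the total deposit from the children at $v$ is unchanged, so the
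equation at $v$ holds. The norm has grown by at most $2K$ times
$\sum_{\text{colors}}(h-1)+\sum_{\text{children }c}(f(c)-1)$, and this quantity is
at most $f(v)-1$.
\end{proof}

\begin{proof}[Proof that (b) implies (a)]
Take $\eps=1/(28c+100)$ and $k=\lfloor N^\eps\rfloor$. To solve the gap problem,
compute the cuts, pieces, links and colors, and accept if the roots of $X$ and $Y$
have the same color. There are $O(N)$ levels, and every step takes polynomial time.

Suppose $D\le1$. We show by induction on the level that $v$ and $v^*$ receive the
same color. Their labels agree, and by induction the map $w\mapsto w^*$ preserves
colors below $v$, and hence addresses. Restrict the balancing of
Lemma~\ref{lem:complete} to the tree rooted at $v$, and sum it over addresses. This
gives a folded solution with entries in $\{-1,0,1\}$, so $v$ and $v^*$ are joined
by an edge. In particular, the algorithm accepts.

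Conversely, suppose that it accepts. Lemma~\ref{lem:unfold} gives an isomorphism
of the full heavy trees with a balancing of $\ell_1$ norm at most
\[
2mK=2m^2q^{c+2}=O_c(k^{7c+20})=o(N^{1/4}).
\]
By Lemma~\ref{lem:sound}, $D\le6C$. The reduction at the start of
Section~\ref{sec:decomp} now gives an approximation ratio of
$6C+1=O(N^{1-\eps})$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:normal}}\label{apx}

\begin{proof}
Scale so that $\rho=1$. We use two polynomial-time algorithms. That of \citet{lll}
finds a basis with $\prod_i\|b_i\|\le2^{n^2}\det\mathcal L$. That of \citet{babai}
finds a lattice point within $2^n\dist(y,\mathcal L)$ of $y$. Subtract this point
from $y$. If now $\|y\|>2^n$, report that the distance exceeds $1$.

\emph{Bounding the coefficients.} Any $v=\sum_ix_ib_i$ with $\|v-y\|\le1$ has
$\|v\|\le2^{n+1}$. Cramer's rule and Hadamard's inequality then give
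\[
|x_i|\,\|b_i\|\le2^{n^2}\|v\|\le G:=2^{n^2+n+1}.
\]
Discard the basis vectors longer than $G$. Replace each one shorter than $1/n$ by
an integer multiple with length in $[1/n,2/n]$. The resulting matrix $B$ generates
a sublattice of $\mathcal L$. Rounding the coefficient of a replaced vector moves
$v$ by at most $1/n$. Thus, if $\dist(y,\mathcal L)\le1$, there is an integer $x$
with $\|Bx-y\|\le2$ and $\|x\|_\infty\le J:=nG+1$.

\emph{Rounding.} Express $B$ and $y$ in the at most $n+1$ orthonormal coordinates
given by Gram--Schmidt orthogonalization. Put $S=3nKJ$, and compute integer
approximations $\tilde B,\tilde y$ to $SB,Sy$ with error at most one in each entry.
Whenever $\|x\|_\infty\le2KJ$,
\[
\|(\tilde Bx-\tilde y)-S(Bx-y)\|_\infty\le2nKJ+1\le S.
\]
Consider the equations $\tilde Bx-e=\tilde y$. Substitute
$x_i=\sum_{0\le l<\lambda}2^lz_{il}$ and $e_i=\sum_{0\le l<\kappa}2^lz'_{il}$,
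where $J<2^\lambda\le2J$ and $3S<2^\kappa\le6S$. If $\dist(y,\mathcal L)\le1$, there
is a solution with $\|x\|_\infty\le J$ and $\|e\|_\infty\le3S$, and hence one with
all digits in $\{-1,0,1\}$. Conversely, digits bounded by $K$ give
$\|x\|_\infty\le2KJ$ and $\|e\|_\infty\le6KS$, so that
\[
\dist(y,\mathcal L)\le\|Bx-y\|\le(6K+1)\sqrt{n+1}\le14Kn .
\]
This system has $q_0=O(n^3)$ unknowns, and its coefficients have $O(n^2)$ bits.

\emph{Making the entries small.} In each equation $\sum_j\alpha_jz_j=\beta$, write
$\alpha_j=\sum_{l<h}2^l\alpha_{jl}$ and $\beta=\sum_{l<h}2^l\beta_l$ with digits in
$\{-1,0,1\}$ and $h=O(n^2)$. Replace the equation by
\[
\sum_j\alpha_{jl}z_j+c_l-2c_{l+1}=\beta_l\quad(0\le l<h),
\]
where the first and last carries are fixed to zero. Summing with weights $2^l$
recovers the original equation. Conversely, a solution of the original equation
in $\{-1,0,1\}^{q_0}$ determines integer carries with $|c_l|\le q_0+1$. Writing each
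carry as a sum of $q_0+1$ new unknowns gives a system with all the required
properties.
\end{proof}

\end{document}
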